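# Barycentric Interpolators Adapted to the Value Function Reach the Optimal Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the barycentric scheme of Munos and Moore can converge when its $N$ points and its simplices are adapted to the problem. We consider deterministic discounted control in dimension $d$, with Lipschitz data and any compact control set. The state space is a torus, or a smooth domain on whose boundary the value function (VF) attains the boundary reinforcement. If the VF is Lipschitz, we prove that there are discretizations with error $N^{-1/d+o(1)}$. The exponent $1/d$ is twice the classical one and is optimal for this scheme. For $d\ge2$, no discretization whose points and time step are fixed independently of the problem achieves it. This is an existence theorem: the construction uses the VF.

## 1 INTRODUCTION

Munos and Moore [MM98] proved that reinforcement learning (RL) with barycentric interpolators converges, with great freedom in the choice of points and simplices. They left open the rate of convergence, in particular under variable resolution.

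The obstacle is that interpolation acts as a noise. At resolution $\delta$, it moves the state by about $\delta$ at each of $1/\delta$ steps, hence by $\sqrt\delta$ in all. The resulting error is of order $N^{-1/(2d)}$, although $N$ points suffice to store a Lipschitz function with error $N^{-1/d}$.

We show that the freedom allowed in [MM98] is enough to close this gap, with no assumption of smoothness, convexity or controllability on the dynamics. Two constructions are combined.

- The first prevents the controller from profiting from the noise. Along any move, the derivatives of a smoothed VF change by at most a multiple of the reinforcement lost in that move. Grids made of their level sets are therefore almost invariant under all good controls at once.
- The second provides a good policy. It compresses nearly optimal trajectories from all initial states into one Markov chain with few states in each cell.

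*Section 2* fixes the class of interpolators and *Section 3* the control problem. *Section 4* states the results and compares them with earlier work. *Section 5* treats approximate models, and *Section 6* contains the proofs.

## 2 DEFINITION OF BARYCENTRIC STENCILS

We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, into which any bounded domain can be rescaled. Means and differences of nearby points are taken in local coordinates.

Fix a constant $K\ge1$. A finite set $\Sigma$ of *nodes* has *resolution* $\delta$ if every point is within $K\delta$ of a node. A **stencil** for a point $x$ is a probability distribution on the nodes within $K\delta$ of $x$ whose mean is $x$. If $\xi'$ is a random node with this distribution, the interpolated value at $x$ is $\mathbb E\,V^\delta(\xi')$.

If every point is within $O(\delta)$ of a node, then every point has a stencil for a suitable $K$. Otherwise a separating hyperplane would leave a large half-ball without nodes.

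**Remark 1** *As observed in [MM98], neither the simplex nor the barycentric coordinates of a point are unique, and the interpolator need not be continuous. We use this freedom fully. Our simplices overlap, and one is chosen for each node and control.*

## 3 THE OPTIMAL CONTROL PROBLEM

Let $O$ be either $\mathbb T^d$ or an open subset with $\mathcal C^2$ boundary, and let $U$ be compact. The state follows $dx/dt=f(x,u)$ until its exit time $\tau$ from $\overline O$, and

$$V(x)=\sup_{u(\cdot)}\Big\{\int_0^\tau\gamma^t\,r(x(t),u(t))\,dt+\gamma^\tau R(x(\tau))\Big\},\qquad \gamma=e^{-\lambda}\in(0,1).$$

The functions $f,r,R$ are defined for all $x\in\mathbb T^d$, continuous, and Lipschitz in $x$ uniformly in $u$.

**Hyp A:** $V=R$ on $\partial O$, and $V$, extended by $R$ outside $O$, is continuous.

Write $\omega(s)=\sup_{|x-y|\le s}|V(x)-V(y)|$. If $O=\mathbb T^d$, Hyp A always holds, and $V$ is Lipschitz when $\lambda$ exceeds the Lipschitz constant of $f$.

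## 4 THE RATE OF CONVERGENCE

Put $\beta=\gamma^\delta$ and $\eta(x,u)=x+\delta f(x,u)$. A **barycentric scheme** of resolution $\delta$ consists of a set $\Sigma$ of resolution $\delta$ and, for each $\xi\in\Sigma\cap O$ and $u\in U$, a stencil for $\eta(\xi,u)$. Its value is the unique solution of the dynamic programming equation of [MM98]:

$$V^\delta(\xi)=\sup_{u\in U}\big\{\delta\,r(\xi,u)+\beta\,\mathbb E\,V^\delta(\xi')\big\}\ \text{ on }\Sigma\cap O,\qquad V^\delta=R\ \text{ on }\Sigma\setminus O.\tag{1}$$

Its *size* is $N=|\Sigma|$ and its *error* is $\max_\Sigma|V^\delta-V|$. Throughout,

$$\ell=\lceil\ln(1/\delta)\rceil,\qquad s=\delta\ell^2 .$$

**Theorem 1** *Assume Hyp A. There are constants $K,C,\delta_0$, depending only on $d,\gamma,O$ and the bounds and Lipschitz constants of $f,r,R$, with the following property. For every $\delta\le\delta_0$ there is a barycentric scheme of resolution $\delta$, with at most $d+2$ nodes in each stencil, such that*

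$$N\le\delta^{-d}e^{C\sqrt\ell},\qquad \max_\Sigma|V^\delta-V|\le C\ell\,\big(s+\omega(s)\big).\tag{2}$$

*In particular, if $V$ is Lipschitz, the error is $O(\delta\ln^3(1/\delta))$, which is at most $N^{-1/d+o(1)}$.*

The next theorem shows that the exponent is optimal and that adaptation is necessary.

**Theorem 2** *Let $O=\mathbb T^d$. There is $c=c(d,\gamma,K)>0$ such that the following hold for small $\delta$.*

*(a) If $r\equiv1$, every scheme of resolution $\delta$ has error at least $\delta/2\ge cN^{-1/d}$.*

*(b) Let $d\ge2$, and let $\Sigma$ be any set of $N$ nodes of resolution $\delta$. There is a problem for which every scheme of resolution $\delta$ on $\Sigma$ has error at least $cN^{-1/(d+1/15)}$. It has a single control and a constant unit velocity, and its $r$ and $V$ have bounds and Lipschitz constants depending only on $d$ and $\gamma$.*

**Remark 2** *On a mesh of size $k$ with time step $\delta$, the classical bounds for a Lipschitz VF are $O(\sqrt\delta+k/\sqrt\delta)$, and $O(\delta+k/\sqrt\delta)$ when the time discretization is of first order [CL84, CI84, GT91]. They give $N^{-1/(2d)}$ for $\delta\approx k$, and $N^{-2/(3d)}$ at best. The square root can be sharp on regular grids even without control; see for instance [CK26]. First-order bounds on given meshes have been stated under other hypotheses [FN26, AM26]. By Theorem 2(b), the rate $N^{-1/d}$ cannot hold for (1) on a given mesh uniformly over Lipschitz problems.*

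**Remark 3** *Earlier work on variable resolution gives local error estimates and refinement rules [Grü97, MM00, MM02, GCC26]. The number of max-plus basis functions needed to represent a smooth semiconvex VF is determined in [GMQ11]. Theorem 1 concerns the fixed point of the scheme, in which interpolation errors accumulate. We know of no earlier bound of this order for general Lipschitz dynamics.*

**Remark 4** *The closest idea is front tracking in one space dimension, which discretizes the values of the gradient [Daf72]; see also [Luc86]. We also use the smoothing of supersolutions [Kry00], pivoted orthogonalization [BG65], successive randomized rounding [Kle00] and random priorities [Coh97]. First-order accuracy of Euler steps for nonconvex velocity sets is proved in [San09].*

## 5 COMPUTATIONAL ISSUES

The rate is preserved under the model errors allowed in [MM98].

**Corollary 1** *In the scheme of Theorem 1, start from $V_0=0$ and update all nodes by (1) at each iteration. The model may change between iterations. Assume that its stencil weights remain probabilities on the same nodes and have errors $O(\delta)$, that its time step has error $O(\delta^2)$, and that its reinforcements have errors $O(\delta)$. Then $V_n$ satisfies the error bound in (2), with a larger $C$, for all $n\ge C\ell/\delta$.*

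*Proof.* Let $e$ be the error bound in (2). On each stencil $V^\delta$ oscillates by $O(e)$. The model errors therefore change the interior update of $V^\delta$ by $O(\delta e)$. Hence
$$|V_{n+1}-V^\delta|\le(1-\lambda\delta/2)\max|V_n-V^\delta|+O(\delta e)$$
in $O$, and $|V_{n+1}-V^\delta|=O(\delta)$ outside. Iterating gives the claim. ∎

Theorem 1 bounds the size of the best discretization. It does not bound the cost of finding it, since the construction uses $V$ and nearly optimal trajectories. It supplies the rate against which refinement rules can be measured.

## 6 PROOF OF THE RESULTS

Constants denoted by $c$, $C$ or $O(\cdot)$ have the dependence stated in the theorems, and $\delta$ is small.

For Theorem 1, divide $r$ and $R$ by $\max(1,\omega(s)/s)$. This divides $V$ and $V^\delta$ by the same number, so we may assume

$$|V(x)-V(y)|\le|x-y|+s.\tag{3}$$

We must then obtain an error $O(\varepsilon)$, where $\varepsilon=\ell s$. Until the end of Section 6.4, distinct nodes may share a position.

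### 6.1 The loss of a move controls all derivatives

Let $L=s/(2\ell)$.

**Lemma 1** *There are a smooth function $W=V+O(\varepsilon)$ and a constant $C_0$ with the following properties. For $x\in O$, $u\in U$ and $\eta=\eta(x,u)$, the loss*

$$\sigma(x,u)=W(x)-\delta r(x,u)-\beta W(\eta)+C_0\delta\varepsilon$$

*satisfies $\delta\varepsilon\le\sigma\le C\delta$. For $1\le|\alpha|\le\ell+2$, the functions $\varphi_\alpha=L^{|\alpha|}\partial^\alpha W$ satisfy*

$$\sup|\varphi_\alpha|\le Cs\,\ell^{-|\alpha|/2},\qquad|\varphi_\alpha(\eta)-\varphi_\alpha(x)|\le C\sigma(x,u).$$

*Proof.* Let $g_0(x)=\min_y\{V(y)+2|x-y|\}$. By (3), $|g_0-V|\le s$ and a minimizer $y$ is within $s$ of $x$.

Suppose that $x\in O$ is at distance at least $2s$ from $\partial O$. Follow the constant control $u$ from $y$ for time $\delta$, reaching $y'$. Then
$$V(y)\ge\delta r(x,u)+\beta V(y')-C\delta s,\qquad g_0(\eta)\le V(y')+2|x-y|+C\delta s.$$
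Consequently $g_0(x)\ge\delta r(x,u)+\beta g_0(\eta)-C\delta s$.

Let $\nu$ be a $\mathcal C^1$ field equal near $\partial O$ to the outward gradient of the signed distance, with $\nu=0$ if $O=\mathbb T^d$. Put $g(x)=g_0(x-3\varepsilon\nu(x))$. This function is 3-Lipschitz and equals $V+O(\varepsilon)$. The change of variable is $O(\varepsilon)$-close to the identity in $\mathcal C^1$, so

$$g(x)\ge\delta r(x,u)+\beta g(\eta(x,u))-C\delta\varepsilon\quad\text{whenever }\operatorname{dist}(x,O)\le\varepsilon.\tag{4}$$

Define $W(x)=\mathbb E\,g(x+sY)$, with $Y$ a standard Gaussian vector. For $x\in O$ put
$$G(Y)=g(x+sY)-\delta r(x,u)-\beta g(\eta+sY).$$
We have $|G|\le C\delta$ everywhere, and (4) gives $G\ge-C\delta\varepsilon$ for $|Y|\le\ell$. Hence $\mathbb E|G|\le\mathbb EG+C\delta\varepsilon$. For large $C_0$ it follows that $\mathbb E|G|+\delta\varepsilon\le\sigma\le C\delta$.

Let $k=|\alpha|$, and let $\mathrm{He}_\alpha$ be the Hermite polynomial. Then
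$$\varphi_\alpha(x)=(2\ell)^{-k}\,\mathbb E\big[(g(x+sY)-g(x))\,\mathrm{He}_\alpha(Y)\big].$$
Since $\mathbb E\,\mathrm{He}_\alpha^2=\alpha!\le k^k$, the first bound follows. Likewise
$$\varphi_\alpha(x)-\beta\varphi_\alpha(\eta)=(2\ell)^{-k}\,\mathbb E[G\,\mathrm{He}_\alpha].$$
The inequality $|\mathrm{He}_\alpha(Y)|\le(|Y|+\sqrt k)^k$ shows that $(2\ell)^{-k}|\mathrm{He}_\alpha|$ is at most $1$ for $|Y|\le\ell$, and at most $e^{2|Y|}$ otherwise. The right side is therefore bounded by $\mathbb E|G|+C\delta e^{-\ell^2/4}\le\sigma$. Finally, $(1-\beta)|\varphi_\alpha|\le C\delta s\le C\sigma$. ∎

### 6.2 Grids made of level sets

**Proposition 1** *There are a family $A$ of at most $C\delta^{-d}\ell^{d(d+1)}$ nodes and a function $\psi:A\to[0,\varepsilon]$ with the following properties. Every point has a stencil in $A$. For $\xi\in A\cap O$ and $u\in U$, the point $\eta=\eta(\xi,u)$ has a stencil in $A$ such that*

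$$|\mathbb E\,W(\xi')-W(\eta)|+\mathbb E\,\psi(\xi')\le\psi(\xi)+\sigma(\xi,u)/4.\tag{5}$$

In this subsection lengths are measured in units of $L$. The length $\delta$ becomes $h=2/\ell$, which tends to $0$.

**Features.** The *features* are the functions $\varphi_\alpha$ with $1\le|\alpha|\le\ell$, together with $s\sin2\pi x_i$ and $s\cos2\pi x_i$, where the $x_i$ are the original coordinates. Define
$$\|b\|_x=\max_\varphi|D\varphi(x)b|.$$
The trigonometric features and Lemma 1 give $\delta^2|b|\le csL|b|\le\|b\|_x\le Cs|b|$.

In the new units $\partial_i\varphi_\alpha=\varphi_{\alpha+e_i}$, and $|\varphi_\alpha|\le\delta^2$ when $|\alpha|=\ell+2$. Hence, for every feature $\varphi$ and also for $\varphi=W$,
$$|D^2\varphi(x)[a,b]|\le C|a|\,\|b\|_x.$$
By Gronwall's lemma, the norms at points $x,x'$ at distance $O(h)$ agree within a factor $2$. For such points,

$$|(D\varphi(x')-D\varphi(x))b|\le Ch\|b\|_x,\qquad|D\varphi(x')-D\varphi(x)|\le C\|x'-x\|_x.\tag{6}$$

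For a move from $x\in O$ to $\eta(x,u)$, Lemma 1 gives, for every feature,

$$|\varphi(\eta)-\varphi(x)|+|D\varphi(\eta)-D\varphi(x)|\le C\sigma.\tag{7}$$

For the trigonometric features this follows from $\sigma\ge\delta s$.

**Frames.** A *frame* is a list $F=(\varphi_j,\kappa_j)_{j=1}^d$, where $\varphi_j$ is a feature and $\kappa_j$ is a power of $2$ in $[\delta^2/2,1]$. At a point $x$, define:

- $H_j$, the common kernel of $D\varphi_1,\dots,D\varphi_{j-1}$;
- $\pi_j$, the Euclidean operator norm of $D\varphi_j$ on $H_j$;
- $\mu_j$, the largest such norm on $H_j$ over all features;
- the *defect* $\Delta_j=(\kappa_j-\pi_j)_++(\mu_j-2\kappa_j)_+$.

Thus $\pi_j\le\mu_j$ and $\mu_1\ge\dots\ge\mu_d\ge\delta^2$. Level $j$ is *$\theta$-good* at $x$ if $\Delta_j\le\theta\kappa_j$. The frame is $\theta$-good if all its levels are.

Any initial part of a frame can be *completed at $x$* with zero defects at the new levels. To do so, successively choose $\varphi_j$ attaining $\mu_j$, and $\kappa_j$ with $\kappa_j\le\mu_j<2\kappa_j$.

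The nodes of $A$ are the pairs $(x,F)$ such that $F$ is $\frac12$-good at $x$ and
$$\varphi_j(x)\in h\kappa_j\mathbb Z\qquad(1\le j\le d).$$
The position of this node is $x$. For any pair $(x,F)$, put $\psi(x,F)=h\sum_j\Delta_j(x)$. At nodes, $\psi\le Chs\le\varepsilon$.

**Lemma 2** *(a) If levels $1,\dots,j$ are $\frac34$-good at $x$, then for $b\in H_{j+1}^\perp$,*
$$c\kappa_j|b|\le\|b\|_x\le C\max_{i\le j}|D\varphi_i(x)b|.$$

*(b) If the levels before $j$ are $\frac34$-good at both $x$ and $x'$, then*
$$|\Delta_j(x')-\Delta_j(x)|\le C\max_\varphi|D\varphi(x')-D\varphi(x)|.$$

*(c) A frame that is $\frac14$-good at $x$ is $\frac12$-good within distance $O(h)$ of $x$.*

*(d) Distinct nodes with the same frame are at least $h/10$ apart.*

*Proof.* (a) Orthonormalize the gradients of $\varphi_1,\dots,\varphi_j$ in that order, and let $b_i$ be the coordinates of $b$ in the resulting basis. Then
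$$|D\varphi_ib-\pi_ib_i|\le\sum_{m<i}\mu_m|b_m|,\qquad\mu_m\le12\pi_m.$$
Induction gives $\pi_i|b_i|\le C\max_{m\le j}|D\varphi_mb|$. The claim follows from $\|b\|_x\le\sum_i\mu_i|b_i|$ and $\pi_i\ge\mu_j/12\ge\kappa_j/48$.

(b) Take a unit vector $b'\in H_j(x')$ and put $t=\max_\varphi|(D\varphi(x')-D\varphi(x))b'|$. Write $b'=b+a$, with $b\in H_j(x)$ and $a\perp H_j(x)$. For $i<j$ we have $|D\varphi_i(x)a|\le t$, so $\|a\|_x\le Ct$ by (a). Thus every feature satisfies

$$|D\varphi(x')b'|\le|D\varphi(x)b|+Ct,\qquad|b|\le1.\tag{8}$$

Taking suprema, and then exchanging $x$ and $x'$, bounds the changes of $\pi_j$ and $\mu_j$.

(c) Use induction on $j$. In (8), estimate (6) gives $t\le Ch\mu_j(x')$, whence $\mu_j(x')\le2\mu_j(x)$. Applying (8) in both directions now shows that $\pi_j$ and $\mu_j$ change by $O(h\kappa_j)$.

(d) Let the nodes be at $x$ and $x+b$, with $0<|b|\le h$. Let $j$ be the first index at which their values of $\varphi_j$ differ, with $j=d+1$ if there is none. By (6), $|D\varphi_i(x)b|\le Ch\|b\|_x$ for $i<j$. By (a), the component $a$ of $b$ orthogonal to $H_j$ satisfies $\|a\|_x\le Ch\|b\|_x$.

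This excludes $j=d+1$, and gives $\|b\|_x\le2\mu_j|b|\le5\kappa_j|b|$. Hence
$$h\kappa_j\le|\varphi_j(x+b)-\varphi_j(x)|\le2\|b\|_x\le10\kappa_j|b|.\qquad∎$$

There are at most $C\ell^{d(d+1)}$ frames, so (d) proves the bound on $|A|$. For a given frame, define the *residual*
$$\rho(y)=\sum_j\operatorname{dist}\big(\varphi_j(y),h\kappa_j\mathbb Z\big).$$

**Lemma 3** *If $F$ is $\frac14$-good at $\eta$, then $\eta$ has a stencil of nodes with frame $F$ such that $\mathbb E\|\xi'-\eta\|_\eta\le C\rho(\eta)$.*

*Proof.* Take the norm and the subspaces $H_j$ at $\eta$. For $y$ within $O(h)$ of $\eta$ and $|t|\le h\kappa_j$, consider the equations
$$b\in H_{j+1}^\perp,\qquad\varphi_i(y+b)=\varphi_i(y)\ \ (i<j),\qquad\varphi_j(y+b)=\varphi_j(y)+t.$$
By Lemma 2(a), the linear map $b\mapsto(D\varphi_i(\eta)b)_{i\le j}$ has a bounded inverse for the norm $\|\cdot\|$. Moreover, $\|b\|=O(h\kappa_j)$ implies $|b|=O(h)$. On such a ball, the nonlinear remainder has Lipschitz constant $O(h)$, by (6). The contraction principle gives a solution, continuous in $(y,t)$, with
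$$\|b\|\le C|t|,\qquad|b|\le C_1h,$$
where $C_1$ depends only on $d$.

Starting from $y$, make such moves $b^1,\dots,b^d$ for $j=1,\dots,d$. At stage $j$, choose $t$ at random with conditional mean zero, so that $\varphi_j$ is rounded to one of the two adjacent multiples of $h\kappa_j$. Later stages preserve this value. The final point $\xi'$ is a node, by Lemma 2(c).

The conditional mean of $|t|$ is at most twice the current distance from $\varphi_j$ to $h\kappa_j\mathbb Z$. That distance is at most $\rho(y)+2\sum_{i<j}\|b^i\|$. By induction,
$$\sum_j\mathbb E\|b^j\|\le C\rho(y).$$
Since $t$ has mean zero, (6) gives $|D\varphi_i(\eta)\,\mathbb Eb^j|\le Ch\,\mathbb E\|b^j\|$ for $i\le j$. By Lemma 2(a), the mean $m(y)=\mathbb E\xi'$ therefore satisfies
$$\|m(y)-y\|\le Ch\rho(y),\qquad|m(y)-y|\le dC_1h.$$

The map $m$ is continuous, because the law of the rounding is weakly continuous. On the compact convex set
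$$\{y:\ |y-\eta|\le dC_1h,\ \|y-\eta\|\le\rho(\eta)\}$$
we have $\rho(y)\le C\rho(\eta)$. Thus $y\mapsto\eta+y-m(y)$ maps this set into itself. Brouwer's theorem gives $y$ with $m(y)=\eta$, and rounding from this $y$ gives the stencil. ∎

*Proof of Proposition 1.* Completing the empty frame at a point and applying Lemma 3 gives a stencil for that point.

Now take a node $(\xi,F)$ in $O$ and a control $u$. If $F$ is $\frac14$-good at $\eta$, put $F'=F$ and $\Delta=0$. Otherwise, let $j$ be the first level that is not $\frac14$-good at $\eta$, and let $\Delta=\Delta_j(\eta)>\kappa_j/4$. Obtain $F'$ by keeping the levels before $j$ and completing at $\eta$.

Lemma 2(b) applies to the kept levels and to level $j$. With (7), it gives
$$\psi(\eta,F')\le\psi(\xi,F)+Ch\sigma-h\Delta.$$
Each kept level contributes at most $C\sigma$ to the residual of $F'$ at $\eta$, again by (7). Each new level contributes at most $h\mu_j(\eta)\le h(2\kappa_j+\Delta)\le9h\Delta$. Hence $\rho(\eta)\le C\sigma+Ch\Delta$.

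Take the stencil of Lemma 3 for $F'$. Its mean is $\eta$, so (6) gives
$$|\mathbb EW(\xi')-W(\eta)|\le Ch\rho(\eta).$$
By (6) and Lemma 2(b),
$$\mathbb E\psi(\xi',F')\le\psi(\eta,F')+Ch\rho(\eta).$$
The left side of (5) is therefore at most $\psi(\xi,F)+Ch\sigma-h(1-Ch)\Delta$. This proves (5) for small $h$. ∎

### 6.3 Compression of trajectories

We return to the original units.

**Proposition 2** *There are an $O(\delta)$-dense family $B$ of at most $\delta^{-d}e^{C\sqrt\ell}$ nodes and numbers $w(\xi)=V(\xi)+O(s)$ such that each $\xi\in B$ is of one of two types.*

- *An idle node lies within $O(\delta)$ of the complement of $O$.*
- *An active node has a control $u_\xi$ and a distribution on nodes of $B$ within $O(\delta)$ of $\xi$, such that*

$$\mathbb E\,\xi'=\eta(\xi,u_\xi)+O(\delta^2),\qquad\delta r(\xi,u_\xi)+\beta\,\mathbb E\,w(\xi')=w(\xi)+O(\delta^2).\tag{9}$$

A trajectory may return to one cell very often, each time at a different position. The following combinatorial lemma removes these repetitions without introducing a bias.

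Consider a sequence of colours $c_t$ and vectors $\zeta_t\in[-1,1]^D$. *Step* $t$ has colour $c_t$, leads to colour $c_{t+1}$, and has *weight* $\zeta_{t+1}-\zeta_t$. The interval $[a,b]$ consists of the steps $a\le t<b$.

**Lemma 4** *Let $Q\ge2$ and $k\ge0$ be integers, and let $1\le b-a\le Q^k$. There is a finite Markov chain with an initial distribution, terminating almost surely, whose states are copies of steps of $[a,b]$, such that:*

*(i) It starts with colour $c_a$, each step is followed by a step of the colour to which it leads, and the last step leads to $c_b$.*

*(ii) Its expected total weight is $\zeta_b-\zeta_a$. From any state, the expected remaining weight, including the current step, has sup norm at most $2+8kQ^2$.*

*(iii) At most $(9D+9)^k$ states have any one colour.*

*Proof.* The case $k=0$ is trivial. For $k\ge1$, a *piece* is a nonempty subinterval of length at most $Q^{k-1}$. A *walk* is a sequence of pieces, each ending at the colour where the next begins. It is *closed* if its initial and final colours agree. It is *thin* if each colour occurs among the steps of at most three of its pieces. Let $v(\cdot)$ denote total weight.

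*Decomposition.* Suppose that a walk with $m$ pieces is not thin. Take a colour occurring in at least four pieces, and cut at an occurrence in the first and in the third of them. This splits off a closed walk, and leaves a walk with the original end colours. They have at most $m_1$ and $m_2$ pieces, where $3\le m_1,m_2\le m-1$ and $m_1+m_2=m+2$.

By induction, the walk decomposes into at most $\max(1,m-2)$ thin walks, each with at most $m$ pieces. One has the original end colours and the others are closed. Their weights add up to the original weight.

*Convexity.* A *lasso* is a triple $(P,Z,P')$ of thin walks, each with at most $Q$ pieces, which concatenate to a walk from $c_a$ to $c_b$, with $Z$ closed. The walks $P$ and $Z$ may be empty. Give the lasso the weight
$$v(P)+2Q\,v(Z)+v(P').$$
We claim that $\zeta_b-\zeta_a$ lies in the convex hull of these finitely many weights.

Fix $p\in\mathbb R^D$. Among thin closed walks with at most $Q$ pieces, including the empty one, let $Z$ minimize $p\cdot v(Z)=-\mu\le0$. Let $t$ be its first step, with $t=a$ if $Z$ is empty. Each of $[a,t]$ and $[t,b]$ is a walk with at most $Q$ pieces. Decompose them, and let $P,P'$ be the thin walks with the original end colours. At most $2Q$ closed walks were removed, so
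$$p\cdot\big(v(P)+v(P')\big)\le p\cdot(\zeta_b-\zeta_a)+2Q\mu.$$
The weight of $(P,Z,P')$ thus has scalar product with $p$ at most $p\cdot(\zeta_b-\zeta_a)$. The claim follows by separation.

*The chain.* By Carathéodory's theorem, $D+1$ lassos suffice. Choose one of them with the corresponding probabilities. Run $P$, then run $Z$ a geometric number of times with mean $2Q$, then run $P'$. The repetitions of $Z$ use a single copy of it.

Run each piece through its own copy of the chain given by induction. Property (i) and the expected total weight follow. After the current piece, at most $4Q^2$ pieces remain in expectation, each of expected weight at most $2$ in norm. This proves (ii). Each colour occurs in at most $9(D+1)$ pieces, which proves (iii). ∎

We also use a theorem of Bárány and Grinberg [BG81]. *If $S_1,S_2,\dots$ are subsets of the unit ball of a norm on $\mathbb R^D$, each containing $0$ in its convex hull, then one can choose $a_i\in S_i$ so that all partial sums $a_1+\dots+a_p$ have norm at most $2D$.*

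*Proof of Proposition 2.* Write $z=(x,w)$ and $D=d+1$, and put
$$\Phi(z,u)=\big(f(x,u),\ \lambda w-r(x,u)\big).$$

*Step 1: discrete trajectories.* Let $n_*=C\delta^{-2D}$, with $C$ large. From each point of a grid of mesh about $\delta$, take a control that is $\delta\beta^{n_*}$-optimal, and let $w(t)$ be its remaining return. Until time $\delta n_*$ or the first visit to the complement of $O$, the curve $Z(t)=(x(t),w(t))$ satisfies
$$Z'=\Phi(Z,u),\qquad|w-V(x)|\le\delta.$$

Thus $Z((i+1)\delta)-Z(i\delta)=\delta\bar\Phi_i+O(\delta^2)$, with $\bar\Phi_i\in\operatorname{conv}\Phi(Z(i\delta),U)$. By [BG81], there are controls $u_i$ for which the sums $\sum_{i<t}(\Phi(Z(i\delta),u_i)-\bar\Phi_i)$ are bounded. Add $\delta$ times this sum to $Z(t\delta)$, and round to a fixed grid of mesh about $\delta^2$. We obtain points $z_t$, within $O(\delta)$ of the graph of $V$, with

$$z_{t+1}-z_t=\delta\,\Phi(z_t,u_t)+O(\delta^2).\tag{10}$$

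If the curve reaches the complement of $O$, or starts there, end the sequence with an *idle step* $z_{t+1}=z_t$. Otherwise, the pigeonhole principle gives a repeated point. In either case $z_m=z_n$ for some $m<n\le n_*+1$.

*Step 2: compression.* Take $Q=\lceil e^{\sqrt\ell}\rceil$ and $k=O(\sqrt\ell)$ with $Q^k\ge n_*+1$. Partition $\mathbb T^d\times\mathbb R$ into cubes of side $\varrho=1/\lceil Q^3/\delta\rceil$. Let the colour $c_t$ be the centre of the cube containing $z_t$, and write $z_t=c_t+\varrho\zeta_t$.

Run the chain of Lemma 4 for $[0,m]$, if $m>0$, and then run the chain for $[m,n]$ repeatedly. For a state $i$ in the chain for $[a,b]$, let $y(i)$ be $\zeta_b$ minus the expected remaining weight in that run. Then $|y|=O(kQ^2)$, and the initial mean of $y$ is $\zeta_a$. Consequently, if $i$ is a copy of step $t$ and $i'$ is the next state,

$$\mathbb E\,y(i')=y(i)+\zeta_{t+1}-\zeta_t.\tag{11}$$

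This also holds across the junction of two runs.

*Step 3: merging.* We now have one chain for each starting point, with $\bar N\le\delta^{-C}$ states in all. Give the chains a uniformly random order of priority. The *owner* of a colour is the chain of highest priority having a state of that colour. Keep only the states belonging to the owner of their colour.

When a state leads to a colour owned by another chain, redirect it to a state of that colour in the owner, fixed in advance for each chain and colour. Call this a *transfer*.

Start from any state, and let $H$ be the total number of transfers. Reveal the relative priorities of the chains as their colours are encountered. The current chain always has the highest priority revealed so far. Conditionally on the past, the $j$-th revealed chain is a new record with probability $1/j$. Each transfer requires a new record, so
$$\mathbb E\,2^H\le\prod_{j\le\bar N}(1+1/j)=\bar N+1.$$
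Sum over starting states. For some fixed order, $\mathbb E\,2^H\le\bar N(\bar N+1)$ from every state. By Jensen's inequality, $\mathbb EH\le C\ell$.

For this order, (11) fails only at transfers, where its left side exceeds its right side by a vector of size $O(kQ^2)$. Add to $y(i)$ the expected sum of these vectors along the chain started at $i$. Then (11) holds at every kept state, and $|y|=O(\ell kQ^2)$.

*Step 4: the nodes.* Give a kept copy $i$ of step $t$ the position and value
$$(\xi,w(\xi))=c_t+\varrho\,y(i).$$
This is within $\delta$ of $z_t$. By (11), its mean increment is exactly $z_{t+1}-z_t$. For a step that is not idle, (10) now gives (9) with $u_\xi=u_t$.

Every starting colour has an owner, so $B$ is $O(\delta)$-dense. By (3), $w=V+O(s)$, and there are $O(\varrho^{-d}s/\varrho)$ colours. Each carries at most $2(9D+9)^k$ kept states. This gives the bound on $|B|$. ∎

### 6.4 Proof of Theorem 1

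Take $\Sigma=A\sqcup B$, which has the required size. Let $M_1$ be a large constant, and define the transitions as follows.

- At $\xi\in A\cap O$, use the stencil (5) with probability $1-q$, and a stencil in $B$ with probability $q=\sigma(\xi,u)/(4M_1\varepsilon)$. Here $q\le1$ because $\sigma\le C\delta$.
- At an active node of $B\cap O$, use (9) for the control $u_\xi$, and a stencil in $A$ for every other control.
- At an idle node of $B\cap O$, put mass $\frac12$ on a node $\xi''\in B\setminus O$ at distance $O(\delta)$. Put the remaining mass on a stencil in $B$ for $2\eta-\xi''$. Such a node $\xi''$ exists because $\partial O$ is $\mathcal C^2$ and $B$ is $O(\delta)$-dense.

For a second large constant $M$, define

$$V^+=\begin{cases}W+\psi+M\varepsilon&\text{on }A,\\ w+(M+M_1)\varepsilon&\text{on }B,\end{cases}\qquad V^-=\begin{cases}W-\psi-(M+20M_1)\varepsilon&\text{on }A,\\ w-M\varepsilon&\text{on }B.\end{cases}$$

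Outside $O$ these formulas bound $R$ from above and below, and we replace both by $R$ there. This replacement only helps the inequalities below. We show that $V^+$ is a supersolution and $V^-$ a subsolution of (1). In what follows $C$ does not depend on $M$ or $M_1$, and we choose $M_1\ge C$.

*Nodes of $A$.* By (5) and the definition of $\sigma$, every control satisfies
$$\delta r+\beta\,\mathbb EV^+(\xi')-V^+(\xi)\le-\tfrac34\sigma+q(M_1+C)\varepsilon+C_0\delta\varepsilon-(1-\beta)M\varepsilon.$$
The second term is at most $\sigma/2$, so the right side is negative for large $M$. Similarly,
$$\delta r+\beta\,\mathbb EV^-(\xi')-V^-(\xi)\ge-\tfrac54\sigma+\beta q(20M_1-C)\varepsilon\ge0.$$

*Active nodes.* For the control $u_\xi$, both inequalities follow from (9), since $(1-\beta)M\varepsilon$ dominates $O(\delta^2)$. For any other control,
$$\delta r+\beta\,\mathbb EV^+(\xi')\le w(\xi)+(C+M)\varepsilon\le V^+(\xi).$$

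*Idle nodes.* Half of the mass lies on a node whose value is $R(\xi'')=w(\xi)+O(\varepsilon)$. The update of $V^+$ is therefore at most $w(\xi)+C\varepsilon+(M+M_1)\varepsilon/2$. The update of $V^-$ is at least $w(\xi)-C\varepsilon-M\varepsilon/2$. Both inequalities hold for large $M$.

The update is a monotone contraction. Its fixed point $\tilde V$ thus lies between $V^-$ and $V^+$, and $\tilde V=V+O(\varepsilon)$.

It remains to make the positions distinct and the barycentres exact. Move each node by at most $\delta^2$, preserving membership in $O$, so that all positions differ. Each transition now has a mean $m=\eta+O(\delta^2)$. Keep this transition with probability $1-\delta$, and with probability $\delta$ use a stencil for
$$\eta+(1-\delta)(\eta-m)/\delta.$$
The result is an exact stencil for $\eta$.

By (3), $\tilde V$ oscillates by $O(\varepsilon)$ over distances $O(\delta)$. It therefore satisfies the new equation (1) up to $O(\delta\varepsilon)$. By contraction, the new solution is $V^\delta=V+O(\varepsilon)$.

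Finally, apply Carathéodory's theorem to the points $(\xi',V^\delta(\xi'))\in\mathbb R^{d+1}$ of each stencil. This reduces it to $d+2$ nodes without changing its mean or its interpolated value. Hence $V^\delta$ is unchanged. ∎

### 6.5 Proof of Theorem 2

(a) Here $V=1/\lambda$ and $V^\delta=\delta/(1-\beta)\ge1/\lambda+\delta/2$. Also, resolution $\delta$ forces $N\ge c\delta^{-d}$.

(b) Let $a=1/15$. If $N>\delta^{-d-a}$, use (a). Otherwise put
$$\epsilon=\delta^{1-a},\qquad\theta=\ell\,\delta^{1/2-a},\qquad K'=K+1.$$

*Choice of the problem.* Draw a point $x_0$ and a unit vector $v$ independently and uniformly. Call an integer $i$, with $|i|\epsilon\le1$, *bad* if the ball of radius $4\epsilon$ about $x_0+i\epsilon v$ contains two distinct nodes whose difference makes an angle less than $\theta$ with $v$.

The centre of this ball is uniform and independent of $v$. With probability $1-O(1/\ell)$, the ball contains at most $\ell N\epsilon^d$ nodes. The probability that $i$ is bad is therefore at most
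$$C/\ell+C(\ell N\epsilon^d)^2\theta^{d-1}\le C/\ell+C\ell^{d+1}\delta^{(9d-17)/30}=o(1).$$
Fix $x_0$ and $v$ with $o(1/\epsilon)$ bad integers.

Let $Z(x)$ be the component of $x-x_0$ orthogonal to $v$. Let $\chi$ be a smooth cutoff, equal to $1$ within distance $1/4$ of $x_0$ and to $0$ beyond $1/3$. Take
$$f=v,\qquad r=(\lambda\chi-v\cdot D\chi)\,|Z|.$$
Then $V=\chi|Z|$, and both $r$ and $V$ have the stated bounds.

*The noise of the scheme.* Run the chain of any scheme on $\Sigma$ for $n_1=\lfloor1/(8K'\delta)\rfloor$ steps, from a node $\xi_0$ within $K\delta$ of $x_0$. It stays where $\chi=1$. The process $Z(\xi_n)$ is a martingale. The coordinate $t_n=v\cdot(\xi_n-x_0)$ has increments of conditional mean $\delta$ and size at most $K'\delta$. Let $T$ be the first $n$ with $|Z(\xi_n)|\ge\epsilon$, capped at $n_1$.

Suppose that $n<T$ and $t_n\in I_i=[i\epsilon,(i+1)\epsilon)$, with $i$ not bad. With conditional probability at least $1/(2K')$, we have $t_{n+1}-t_n\ge\delta/2$. In that case $Z$ moves by at least $\theta\delta/2$. Since $\mathbb E|Z(\xi_T)|^2\le4\epsilon^2$, the expected number of such $n$ is at most $C\epsilon^2/(\theta\delta)^2=o(1/\delta)$.

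The expected number of visits to any one interval $I_i$ is $O(\epsilon/\delta)$. Indeed, take $\Theta$ with
$$\Theta'(t)=\exp\big(-\operatorname{dist}(t,I_i)/(8K'^2\delta)\big).$$
Its total variation is $O(\epsilon)$, and the conditional mean increment of $\Theta(t_n)$ is at least $\frac34\delta\,\Theta'(t_n)$. The bad intervals thus also account for $o(1/\delta)$ steps in expectation.

It follows that $\mathbb ET=o(1/\delta)$, and hence that $\mathbb E|Z(\xi_{n_1})|\ge\mathbb E|Z(\xi_T)|\ge\epsilon/2$. Along the chain $r\ge0$. If $e$ is the error of the scheme, iterating (1) gives
$$K\delta+e\ge V^\delta(\xi_0)\ge\beta^{n_1}(\epsilon/2-e).$$
Therefore $e\ge c\delta^{1-a}\ge cN^{-(1-a)/d}\ge cN^{-1/(d+a)}$. ∎

## FUTURE WORK

The main remaining question is whether a refinement rule can find such a discretization in time nearly linear in its size. Section 6.2 suggests aligning the points with level sets of derivatives of the current estimate, but we have no guarantee for such a rule. Boundary conditions that are not attained, as with state constraints, are not covered here. Neither is the stochastic case, where the loss of a move controls only the expected change of the derivatives.
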